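\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amsthm,amssymb,mathrsfs,stmaryrd}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\nm}[1]{\llbracket #1\rrbracket}
\allowdisplaybreaks

\begin{document}
\title{Depth Creates Traps That Width Cannot Remove:\\ Failure of Global Convergence in\\ Multilayer Mean Field Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Global convergence theorems for multilayer networks in the mean field regime assume that the training trajectory converges. We show that this assumption hides an obstruction created by depth. We train a fully-connected tanh network with the logistic loss on two binary tasks that share the hidden layers. The first task is linearly separable. Gradient flow solves it, and in doing so saturates the network so quickly that the second task is never learned: its predictor tends to a constant.

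Firstly, at every depth $L\ge3$, this happens for an infinitely wide network with the bidirectional diversity of Nguyen and Pham, whose features are universal approximators at every finite time. A single-output variant satisfies every hypothesis of their global convergence theorem except the convergence assumption. Secondly, for $L\ge6$, the failure is stable and uniform in the width. For a suitable first task, it occurs with high probability from random low-rank initializations, at all large widths and at infinite width, for every nearly balanced second task of small weight. Two-layer networks cannot be trapped in this way.
\end{abstract}

\tableofcontents

\section{Introduction}

Does gradient descent minimize the risk of a deep network, provided only that the network is wide enough? In the kernel regime, where features do not move, there are positive answers \cite{JGH,DLLWZ}. In the \emph{mean field (MF)} regime, where every layer learns features, the known answers for plain gradient flow are positive but conditional. We show that for deep networks the unconditional answer is negative.

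\subsection{Global convergence in the MF regime: a brief overview}

For two-layer networks, the MF limit is a gradient flow of the distribution of neurons \cite{MMN,CB}. Chizat and Bach \cite{CB} explained why it should not stop early. If the residual settles at a non-optimal value, some single neuron can profit from it. An initialization with full support supplies such neurons at all times, and they grow until they change the prediction.

Nguyen and Pham \cite{NP} constructed the MF limit at any depth. They also found a multilayer analogue of full support, called \emph{bidirectional diversity}.

\begin{thm}[{\cite[Theorem 38]{NP}}, informal]\label{thm:NP}
Under a bidirectionally diverse sub-Gaussian initialization, the features of each hidden layer have dense span at every finite time. Suppose in addition that the weights converge and that the last layer's velocity tends to zero uniformly. Then, for a convex loss, the risk tends to the Bayes risk.
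\end{thm}

\subsection{The convergence assumption: the question and our contributions}

The additional hypothesis in Theorem \ref{thm:NP} concerns the unknown trajectory. It therefore leaves open whether width and diversity by themselves make a deep network trainable.

There is a reason for doubt that has no two-layer counterpart. The gradient on a hidden neuron is the product of a forward signal from below and a backward signal from above. If the other layers saturate fast enough, no single neuron can profit from the residual, however large the residual is. We prove that training can produce such saturation and sustain it forever.

\begin{itemize}
\item \textbf{(Theorems \ref{thm:div} and \ref{thm:scalar}, Section \ref{sec:div})} At every depth $L\ge3$, there is a bidirectionally diverse initialization from which a two-output tanh network learns nothing about one of its two tasks. For $L\ge4$ we also give a single-output example. Thus the convergence assumption cannot be removed from Theorem \ref{thm:NP}, even when the risk is convex in the last layer.
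\item \textbf{(Theorem \ref{thm:width}, Section \ref{sec:width})} For $L\ge6$, the same failure occurs from random low-rank initializations, which need not be saturated at the start. It holds for all time, with high probability at every large width, and with constants independent of the width. It needs no symmetry or exact tuning of the second task.
\item \textbf{(Proposition \ref{prop:two}, Section \ref{sec:two})} Two-layer networks with full support cannot fall into this trap. Depth three is therefore the exact threshold for it.
\end{itemize}

Sections \ref{sec:setting} and \ref{sec:main} give the setting and the statements. Sections \ref{sec:linear} and \ref{sec:sat} develop the common tools. Related works and limitations are discussed in Section \ref{sec:disc}.

\subsection{Notations}

We write $\|\cdot\|$ for the supremum norm over all weights, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|_2$ for Euclidean or $L^2$ inner products and norms. The symbol $\nabla$ is the $L^2$ gradient in the weights, and $D$ is the derivative in the weights. We set $\nm{\Psi}=\|\Psi\|+\|D\Psi\|$, with the operator norm induced by $\|\cdot\|$. We write $(p\otimes q)(c,c')=p(c)q(c')$. The constant $K$ may change from line to line, and $A\asymp B$ means $A/K\le B\le KA$. When two trajectories are compared, $\Delta$ denotes the difference of a quantity between them.

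\section{Setting}\label{sec:setting}

\subsection{Multilayer network and its dynamics}

Let $L\ge2$, $m=L-1$ and $\varphi=\tanh$. The neurons of hidden layer $i\le m$ form a probability space $(\Omega_i,P_i)$, and $C_i\sim P_i$ are independent. The parameter $\theta=(w_1,\dots,w_m,a,b)$ consists of functions $w_1:\Omega_1\to\R^d$, $w_i:\Omega_{i-1}\times\Omega_i\to\R$ and $a,b:\Omega_m\to\R$. The network has two linear outputs:
\begin{gather*}
H_1(x,c)=\langle w_1(c),x\rangle,\qquad H_i(x,c)=\E\big[w_i(C_{i-1},c)\varphi(H_{i-1}(x,C_{i-1}))\big],\\
f(x)=\E\big[a(C_m)\varphi(H_m(x,C_m))\big],\qquad g(x)=\E\big[b(C_m)\varphi(H_m(x,C_m))\big].
\end{gather*}
The backward pass for $g$ is
\[
\beta_m=b\,\varphi'(H_m),\qquad \beta_{i-1}(x,c)=\varphi'(H_{i-1}(x,c))\,\E\big[w_i(c,C_i)\beta_i(x,C_i)\big].
\]
The blocks of $\nabla g(x)$ for $w_1$, $w_i$, $a$ and $b$ are respectively
\begin{equation}\label{eq:grad}
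x\beta_1,\qquad \varphi(H_{i-1})\otimes\beta_i,\qquad 0,\qquad \varphi(H_m),
\end{equation}
and $\nabla f$ is analogous. These formulas define the gradient at every neuron, including neurons of mass zero. Given a risk $R$, all layers are trained by
\begin{equation}\label{eq:flow}
\frac{d\theta}{dt}=-\nabla R(\theta).
\end{equation}

These are the MF ODEs of \cite{NP}. When each $P_i$ is uniform on $n$ points, \eqref{eq:flow} is the gradient flow of the \emph{width-$n$ network}. We use two facts from \cite{NP}, valid for sub-Gaussian initial weights, bounded inputs and losses with bounded Lipschitz gradient.
\begin{enumerate}
\item[(F1)] Equation \eqref{eq:flow} has a unique solution whose supremum over each bounded time interval is square integrable \cite[Theorem 7]{NP}.
\item[(F2)] Sample $n$ neurons independently from each $P_i$. At each fixed time, the risk of the resulting width-$n$ network, under any Lipschitz test loss, converges in probability to that of the MF solution. This holds for the gradient flow and for SGD with vanishing step size \cite[Theorems 20, 21 and Corollary 17]{NP}.
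\end{enumerate}

\subsection{The two tasks}

Let $\ell(y)=\log(1+e^{-y})$. Fix $\alpha,\eta>0$, $z_0\in(0,1]$ and $r_0\in(0,1)$. Let $Z$ have the law $\mathbb{P}(Z\le z)=(z/z_0)^\alpha$ on $(0,z_0]$. Let $(X,Y)$ have any law on $\X\times\{\pm1\}$ under which both labels occur, where
\[
\X=\{x\in\R^d:\ |x|\le1,\ x_1\ge r_0\}.
\]
The risk is
\[
R=R_1+\eta R_2,\qquad R_1=\E\,\ell(f(Ze_1)),\qquad R_2=\E\,\ell(Yg(X)).
\]
Since $f$ is odd, the first task is to predict the sign of $x_1$ from $x=\pm Ze_1$. Up to the factor $1+\eta$, $R$ is the population risk of the convex loss $\ell(\langle y,\hat y\rangle)$, with $\hat y=(f,g)$ and labels $y\in\{(1,0),(0,\pm1)\}$.

The Bayes risk is $\eta\mathsf H(Y|X)$, where $\mathsf H$ denotes entropy. The best \emph{constant} predictor for the second task is $g^*=\log(\mathbb P(Y=1)/\mathbb P(Y=-1))$, and its risk is $\mathsf H(Y)$. We define
\[
\mathscr D(\theta)=R_1(\theta)+\sup_{x\in\X}|g(x)-g^*|.
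\]
If $\mathscr D\to0$, the excess risk tends to $\eta$ times the full mutual information $\mathsf I(X;Y)$.

\subsection{Bidirectional diversity}

An initialization is \emph{bidirectionally diverse} \cite[Assumption 8.2]{NP} if, for each $i\le m$, the pair of incoming and outgoing weights of the neuron $C_i$ has full support in $L^2(P_{i-1})\times L^2(P_{i+1})$. The first factor is read as $\R^d$ for $i=1$, and the second as the output space for $i=m$.

Our inputs satisfy the universal approximation hypothesis of \cite{NP}. Indeed, suppose a finite signed measure on $\{|x|\le1,\ x_1>0\}$ annihilates every $\tanh\langle w,\cdot\rangle$. All odd Taylor coefficients of $\tanh$ are non-zero, so the measure annihilates all odd polynomials. Its odd part therefore vanishes. Since it is carried by an open half-space, it is zero. It follows from Steps 1 and 2 of the proof of \cite[Theorem 38]{NP} that, under bidirectional diversity, the last hidden layer's features have dense span in $L^2$ at every finite time. In particular, $\inf R$ is the Bayes risk.

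\section{Main Results}\label{sec:main}

\subsection{Failure under bidirectional diversity}

\begin{thm}\label{thm:div}
Let $L\ge3$. For every choice of the data in Section \ref{sec:setting}, there is a bidirectionally diverse sub-Gaussian initialization whose MF trajectory satisfies $\mathscr D(\theta(t))\to0$. Consequently
\[
\lim_{t\to\infty}R(\theta(t))=\inf R+\eta\,\mathsf I(X;Y).
\]
\end{thm}

For example, take $d=\eta=1$, let $Z$ be uniform on $(0,1/4]$, and let the second task consist of the two equally likely examples $(1/2,+1)$ and $(1,-1)$. Then $\inf R=0$ and $R\to\log2$. If the hidden layers were frozen at the same initialization, the problem would be convex and gradient flow would reach the infimum. It is feature learning that causes the failure.

Theorem \ref{thm:NP} is stated in \cite{NP} for a single output. The next result contradicts its unconditional version literally. Let $\ell_{\rm h}$ be a smoothed hinge loss: it is smooth and convex, $\ell_{\rm h}'=-1$ on $(-\infty,1/2]$, and $\ell_{\rm h}=0$ on $[1,\infty)$.

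\begin{thm}\label{thm:scalar}
Let $L\ge4$. Keep only the output $f$, and use the activation $h\mapsto h/(1+h^2)$ in the last hidden layer. Suppose that $z_0<r_0$, that $Y$ is a function of $X$, and that $\E Y=0$. Let
\[
R=\E\,\ell_{\rm h}(20f(Ze_1))+\eta\,\E\,\ell_{\rm h}(Yf(X)/20).
\]
There is a bidirectionally diverse sub-Gaussian initialization for which $R(\theta(t))\to\eta\ell_{\rm h}(0)>0=\inf R$.
\end{thm}

Here the loss is $\ell_{\rm h}(y\hat y)$ with labels $y\in\{20,\pm1/20\}$. Items 1, 2, 3 and 5 of \cite[Assumption 8]{NP} all hold; item 4 is the convergence assumption.

\subsection{Failure at all large widths}

The initializations above are constructed for the purpose. In deeper networks, simple random ones fail as well.

\begin{assumption}[Random low-rank initialization]\label{ass}
The neurons $c$ of layer $i$ carry i.i.d.\ vectors $\xi_i(c)\in\R^k$, independently across layers. Their law has bounded support, bounded density and second moment matrix $\Sigma_i$. For fixed matrices $M_1,\dots,M_m$ and vectors $M_L,M_b$,
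\[
w_1=M_1\xi_1,\qquad w_i(c,c')=\xi_{i-1}(c)^\top M_i\,\xi_i(c'),\qquad a=\xi_m^\top M_L,\qquad b=\xi_m^\top M_b,
\]
and $e_1^\top M_1\Sigma_1M_2\Sigma_2\cdots\Sigma_mM_L>0$.
\end{assumption}

The last condition says that $f$ initially has positive slope at the origin, in the MF limit. The rank $k$ and the scale of $M_1,\dots,M_L$ are arbitrary.

\begin{thm}\label{thm:width}
Let $L\ge6$, $0<\alpha<1-5/L$ and $\delta\in(0,1)$. Under Assumption \ref{ass}, there exist $\epsilon_*,\gamma'>0$ and $n_*$ such that the following holds whenever
\[
z_0\le\epsilon_*,\qquad 0<\eta\le\epsilon_*z_0,\qquad |\E Y|\le\epsilon_*,\qquad |M_b|\le\epsilon_*.
\]
For every $n\ge n_*$, with probability at least $1-\delta$, the width-$n$ network satisfies, for all $t\ge1$,
\begin{gather*}
R_1\asymp t^{-L\alpha/(L\alpha+2)},\qquad \sup_{x\in\X}|g(x)-g^*|\le Kt^{-\gamma'},\\
\sup_{x,x'\in\X}\|\varphi(H_m(x,\cdot))-\varphi(H_m(x',\cdot))\|\le Kt^{-\gamma'},
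\end{gather*}
with constants independent of $n$. On this event, and also in the MF limit, $R(\theta(t))$ tends to the Bayes risk plus $\eta\,\mathsf I(X;Y)$.
\end{thm}

The thresholds $\epsilon_*$ and $n_*$ do not depend on the law of $(X,Y)$. The theorem thus covers an open set of second tasks, and for each of them the last hidden layer forgets which point of $\X$ it was given. These initializations are not degenerate in the sense of \cite[Section 5]{NP}. For instance, if $d=k=1$, the MF features of each layer are $\varphi(\xi_iA_i(x))$ with $A_i$ odd and strictly monotone, and they have dense span.

\subsection{Two layers are different}

In Theorems \ref{thm:div} and \ref{thm:width}, the first task is solved and the second output converges to a wrong limit. This requires depth.

\begin{prop}\label{prop:two}
Let $L=2$ and $d=1$, and let the initial law of $(w_1,a,b)$ be sub-Gaussian with full support. If $R_1\to0$ and $g$ converges pointwise on $\X$ as $t\to\infty$, then the limit of $g$ is Bayes optimal for the second task.
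\end{prop}

\subsection{High-level idea of the proof}

The first task rewards the slope of $f$ at the origin, where the network is linear. As in a deep linear network, the weights align: $w_i=\sigma\,u_{i-1}\otimes u_i+O(1)$. The scale $\sigma$ doubles in a time of order $\sigma^{2+L\alpha}$.

On $\X$, a neuron is then saturated unless $|u_i(c)|\lesssim1/\sigma$. The useful part of the second task's gradient passes through unsaturated neurons of every layer. If their fraction is about $1/\sigma$, this part has size at most $\sigma^{-(L-3)}$. Its total effect is finite when $L-3>2+L\alpha$.

The difficulty is that $u$ is produced by the nonlinear dynamics, which could pile neurons up near $u_i=0$. We must exclude this at every scale and uniformly in the width. We do so by showing that moving one neuron at initialization moves its value of $u_i$ by a comparable amount at all later times.

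For Theorem \ref{thm:div}, we add neurons one at a time. Any proposed neuron can be perturbed so that its limiting value of $u_i$ is non-zero. We then give it a mass so small that it saturates before it can matter.

\section{The Linearized Network}\label{sec:linear}

In this section and the next, weights are bounded functions, and no constant depends on the spaces $(\Omega_i,P_i)$ unless stated.

Let $\Omega_0$ and $\Omega_L$ be single points. Put $W_1=\langle w_1,e_1\rangle$, $W_i=w_i$ for $2\le i\le m$, and $W_L=a$. We call $b$ and the other coordinates of $w_1$ \emph{passive}. The slope of $f$ at the origin, and its normalization on $\{s>0\}$, are
\[
s(\theta)=\E\prod_{i=1}^LW_i(C_{i-1},C_i),\qquad S=\frac L2s^{2/L}.
\]
Viewing the $W_i$ as integral operators, we have $(\nabla s)_i=h_{i-1}\otimes k_i$, where $h_i=W_i\cdots W_1$, $k_i=W_{i+1}^*\cdots W_L^*$ and $h_0=k_L=1$.

Let $\mathcal U_\Gamma$ be the set of $u=(u_1,\dots,u_m)$ with $\|u_i\|_2=1$ and $\|u_i\|\le\Gamma$. Put $u_0=u_L=1$. Let $U(u)$ be the parameter with $W_i=u_{i-1}\otimes u_i$ and zero passive coordinates. Then $\nabla S(\sigma U(u))=\sigma U(u)$ for $\sigma>0$.

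Given $u$, the $W$-blocks of a direction $V$ decompose uniquely as
\[
V_i=\rho_i\,u_{i-1}\otimes u_i+u_{i-1}\otimes p_i+q_{i-1}\otimes u_i+V_i^\perp .
\]
Here $p_i,q_i\perp u_i$, and the kernel $V_i^\perp$ annihilates $u_{i-1}$ on one side and $u_i$ on the other. Let $\bar\rho$ be the average of $\rho_1,\dots,\rho_L$. Define projections by
\begin{align*}
\Pi_+(u)&:\ (\rho_i,p_i,q_i)\mapsto\big(\bar\rho,\ \tfrac{p_i+q_i}2,\ \tfrac{p_i+q_i}2\big),\\
\Pi_-(u)&:\ (\rho_i,p_i,q_i)\mapsto\big(\rho_i-\bar\rho,\ \tfrac{p_i-q_i}2,\ \tfrac{q_i-p_i}2\big),
\end{align*}
both vanishing on $V^\perp$ and on the passive coordinates. Let $\Pi_0=I-\Pi_+-\Pi_-$. The three projections are polynomial in $u$, hence bounded and Lipschitz on $\mathcal U_\Gamma$.

At $U(u)$ we have $Dh_i[V]=p_i+u_i\sum_{j\le i}\rho_j$ and $Dk_i[V]=q_i+u_i\sum_{j>i}\rho_j$. Thus $D\nabla s$ exchanges $p_i$ and $q_i$, sends $\rho_i$ to $L\bar\rho-\rho_i$, and annihilates the rest. Since $\nabla S=s^{2/L-1}\nabla s$, we get $D\nabla S(U(u))=\Pi_+-\Pi_-$. By homogeneity, for $\|V\|\le\sigma/K$,
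\begin{equation}\label{eq:taylor}
\begin{aligned}
\nabla S(\sigma U+V)&=\sigma U+(\Pi_+-\Pi_-)V+O(\|V\|^2/\sigma),\\
D\nabla S(\sigma U+V)&=\Pi_+-\Pi_-+O(\|V\|/\sigma).
\end{aligned}
\end{equation}
On trajectories, a prime denotes the derivative in a new time variable $\tau$.

\begin{lem}[Stability of aligned growth]\label{lem:stab}
For each $\Gamma$ there are $K_0,\epsilon_0>0$ with the following property. Let $\bar u\in\mathcal U_\Gamma$, $0<B\le\epsilon_0\sigma_0$ and $T\le\infty$. Consider $\theta'=\nabla S(\theta)+G(\tau)$ with
\begin{equation}\label{eq:adm}
\|\theta(0)-\sigma_0U(\bar u)\|+\int_0^T\|G\|\,d\tau\le B.
\end{equation}
\begin{enumerate}
\item[(a)] The solution exists up to time $T$. There are $\varsigma\in[\sigma_0/2,2\sigma_0]$ and $u\in\mathcal U_{\Gamma+1}$ with $\|u-\bar u\|\le K_0B/\sigma_0$ such that $\|\theta(\tau)-e^\tau\varsigma U(u)\|\le K_0B$ up to time $T$.
\item[(b)] For two pairs $(\theta(0),G)$ satisfying \eqref{eq:adm},
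\[
\|e^{-\tau}\Delta\theta(\tau)-\Delta\theta(0)\|\le K_0\Big(\frac B{\sigma_0}\|\Delta\theta(0)\|+\|(I-\Pi_+(\bar u))\Delta\theta(0)\|+\int_0^\tau e^{-\tilde\tau}\|\Delta G\|\,d\tilde\tau\Big).
\]
\end{enumerate}
\end{lem}

\begin{proof}
Suppose that $y'=-\sum_j\lambda_j\Pi_j(u(\tau))y+h$ with constants $\lambda_j\ge0$ and $u(0)=\bar u$. Differentiating $\Pi_jy$ gives
\begin{equation}\label{eq:proj}
\|\Pi_j(u(\tau))y(\tau)-e^{-\lambda_j\tau}\Pi_j(\bar u)y(0)\|\le K\int_0^\tau\big(\|h\|+\|u'\|\|y\|\big).
\end{equation}

(a) Write $\theta=e^\tau\varsigma(\tau)U(u(\tau))+V$. Here $(\varsigma,u)$ starts at $(\sigma_0,\bar u)$ and solves
\[
\varsigma'=e^{-\tau}\bar\rho,\qquad u_i'=e^{-\tau}(p_i+q_i)/(2\varsigma),
\]
with $\bar\rho,p_i,q_i$ computed from $V$ and $u$. This preserves $\|u_i\|_2=1$ and gives $e^\tau(\varsigma U)'=\Pi_+V$. By \eqref{eq:taylor},
\[
V'=-\Pi_-V+G+O(e^{-\tau}\|V\|^2/\sigma_0).
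\]
As long as $\|V\|\le K'B$, we have $|\varsigma'|+\sigma_0\|u'\|\le KK'Be^{-\tau}$. For small $\epsilon_0$, this keeps $(\varsigma,u)$ in the stated ranges. Then \eqref{eq:proj} yields $\|V\|\le KB+KK'^2\epsilon_0B$. This is at most $K'B/2$ if $K'$ is large and then $\epsilon_0$ is small, so the bounds persist. The claim follows with $(\varsigma,u)$ equal to its value, or limit, at $T$.

(b) Condition \eqref{eq:adm} is convex, so we may interpolate linearly between the two pairs. Let $e^\tau y$ be the derivative of the solution in the interpolation parameter. Then $y(0)=\Delta\theta(0)$ and
\[
y'=-(\Pi_0+2\Pi_-)y+O(e^{-\tau}B/\sigma_0)\,y+e^{-\tau}\Delta G.
\]
One application of \eqref{eq:proj} gives $\sup\|y\|\le K\|y(0)\|+K\int e^{-\tau}\|\Delta G\|$. A second gives the stated bound for $\|y(\tau)-y(0)\|$. We then integrate over the interpolation parameter.
\end{proof}

The next lemma is a form of the alignment of deep linear networks \cite{JT}. It rests on the conservation law of \cite{ACH,DHL}.

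\begin{lem}[Alignment]\label{lem:align}
Let $s(\theta(0))>0$ and $W_i(0)\in\mathcal F_{i-1}\otimes\mathcal F_i$. Here each $\mathcal F_i$ is a finite-dimensional space of bounded functions on which $\|\cdot\|_2$ is a norm. Then the solution of $\theta'=\nabla S(\theta)$ satisfies $\theta(\tau)=e^\tau\varsigma U(u)+O(1)$ for some $\varsigma>0$ and $u_i\in\mathcal F_i$.
\end{lem}

\begin{proof}
The flow preserves these spaces and increases $S$. Let $\sigma^2=L^{-1}\sum_i\|W_i\|_2^2$. By homogeneity $(\sigma^2)'=2s^{2/L}$, which lies between a positive constant and $2\sigma^2$. Hence the solution is global and $\sigma\to\infty$.

The operators $W_iW_i^*-W_{i+1}^*W_{i+1}$ are conserved, so they vanish at every limit point of $\theta/\sigma$. Since $W_1$ has rank at most one and $s>0$, such a limit point has the form $U(\bar u)$. All norms are equivalent in finite dimension, so Lemma \ref{lem:stab}(a) applies from some late time with $G=0$.
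\end{proof}

\section{Saturation}\label{sec:sat}

\subsection{A change of time}

On $\{s>0\}$, define
\[
\kappa=\E\big[Z|\ell'(f(Ze_1))|\big],\qquad \omega=\kappa s^{1-2/L},\qquad \varpi=\eta/\omega.
\]
In the time $d\tau=\omega\,dt$, the dynamics \eqref{eq:flow} becomes
\begin{equation}\label{eq:tau}
\theta'=\nabla S+G,\qquad G=G_1-\varpi\nabla R_2,\qquad G_1=-\nabla R_1/\omega-\nabla S.
\end{equation}

\begin{lem}[The first task]\label{lem:first}
Suppose that $\sigma\ge1/K$, $\|\theta\|\le K\sigma$, $s(\theta)\ge\sigma^L/K$, and
\begin{equation}\label{eq:decay}
(|\ell'|+|\ell''|)(f(ze_1))\le K(1+z\sigma^L)^{-\alpha-5}\qquad\text{for }0<z\le1.
\end{equation}
Then, with constants independent of $z_0$,
\[
\omega\asymp z_0\sigma^{L-2}\min\big(1,(z_0\sigma^L)^{-1-\alpha}\big),\qquad \|D\log\omega\|\le\frac K\sigma,\qquad \nm{G_1}\le\frac K\sigma\min(1,z_0\sigma^L)^2.
\]
\end{lem}

\begin{proof}
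We have $f(ze_1)=z\sigma^L\hat f(\theta/\sigma)$, where $\hat f$ is the output at $e_1$ of the network with activations $\varphi_i(h)=\varphi(z\sigma^ih)/(z\sigma^i)$. These satisfy $|\varphi_i(h)|\le|h|$ and $|\varphi_i'|\le1$. For bounded $h$, the quantities $\varphi_i(h)-h$, $\varphi_i'(h)-1$ and $\varphi_i''(h)$ are $O(z^2\sigma^{2m})$. With identity activations the output is $s$. Hence
\begin{gather*}
|f(ze_1)|+\sigma\|\nabla f(ze_1)\|\le Kz\sigma^L,\\
\nm{z^{-1}\nabla f(ze_1)-\nabla s}\le K\sigma^{L-3}(z\sigma^L)^2 .
\end{gather*}
In particular $|\ell'(f(ze_1))|\ge1/K$ for $z\le\sigma^{-L}/K$. Integrating this and \eqref{eq:decay} against the law of $Z$ gives $\kappa\asymp z_0\min(1,(z_0\sigma^L)^{-1-\alpha})$ and
\[
\E\big[Z(|\ell'|+|\ell''|)(Z\sigma^L)^j\big]\le K\kappa\min(1,z_0\sigma^L)^j,\qquad j=1,2,3.
\]
The case $j=1$ gives $\|D\kappa\|\le K\kappa/\sigma$. The bound on $G_1$ follows by inserting these estimates into
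\[
G_1=s^{2/L-1}\kappa^{-1}\E\big[Z|\ell'|\,(Z^{-1}\nabla f(Ze_1)-\nabla s)\big]
\]
and into its derivative.
\end{proof}

\subsection{Forward and backward passes near an aligned state}

Fix $\Gamma$ and $B$, and define the tube
\[
\mathcal T(\sigma)=\{\varsigma U(u)+V:\ \sigma/2\le\varsigma\le2\sigma,\ u\in\mathcal U_\Gamma,\ \|V\|\le B\}.
\]
In the rest of this section, constants may depend on $\Gamma$ and $B$, and $\sigma$ is large in terms of them.

\begin{lem}[Forward pass]\label{lem:fwd}
Let $\theta\in\mathcal T(\sigma)$ and $x\in\X\cup(0,1]e_1$, and put $H_L=f$. Then for $1\le i\le L$,
\[
H_i(x,c)=A_i(x)\big(u_i(c)+O(1/\sigma)\big),\qquad A_i(x)\asymp\sigma\min(\sigma^{i-1}x_1,1),
\]
where $A_1=\varsigma x_1$ and $A_{i+1}=\varsigma\,\E[u_i\varphi(H_i)]$. The constants in $\asymp$ do not depend on $B$.
\end{lem}

\begin{proof}
The case $i=1$ holds because $|x|\le x_1/r_0$. Assume the claim for $i$, so that $|\varphi(H_i)|\le K\min(A_i,1)$. The set $\{|u_i|\ge1/2\}$ has mass at least $3/(4\Gamma^2)$, and on it $u_i\varphi(H_i)\ge\min(A_i,1)/K$. The product $u_i\varphi(H_i)$ can be negative only where $|u_i|\le K/\sigma$. Thus $A_{i+1}\asymp\sigma\min(A_i,1)$. Finally, $H_{i+1}=A_{i+1}u_{i+1}+O(B\min(A_i,1))$.
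\end{proof}

In particular $f(ze_1)\ge\min(z\sigma^L,(z\sigma^L)^{1/L})/K$. Each of $\ell(y)$, $|\ell'(y)|$ and $\ell''(y)$ is at most $e^{-y}$. So Lemma \ref{lem:first} applies in the tube, where
\begin{equation}\label{eq:R1}
\begin{gathered}
R_1\asymp\min\big(1,(z_0\sigma^L)^{-\alpha}\big),\\
K^{-1}\eta z_0^\alpha\,\sigma^{2+L\alpha}\le\varpi\le K(\eta/z_0)\,\sigma^{2+L\alpha}.
\end{gathered}
\end{equation}

For $c\in\Omega_i$, put $N(c)=1+\sigma|u_i(c)|$. By Lemma \ref{lem:fwd}, there is $\lambda_0=\lambda_0(L,\Gamma,r_0)>0$ such that, with $\chi(c)=e^{-\lambda_0N(c)}$,
\begin{equation}\label{eq:chi}
|\varphi^{(j)}(H_i(x,c))|\le K\chi(c)^2\qquad\text{for }x\in\X,\ j=1,2,3.
\end{equation}
We measure the unsaturated part of the network by
\[
\pi_i=\E\chi(C_i),\qquad \pi=\max_{i\le m}\pi_i,\qquad \bar\pi=\min_{i\le m}\ \sup_{c\in\Omega_i}\chi(c).
\]

\begin{lem}[Backward pass]\label{lem:bwd}
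For $L\ge3$, $\theta\in\mathcal T(\sigma)$ and $x,x'\in\X$,
\[
\nm{\nabla g(x)}\le K,\qquad \nm{\langle\nabla g(x),\nabla S\rangle}\le K\pi,\qquad \nm{\nabla g(x)-\nabla g(x')}\le K\min(\pi^{L-3},\bar\pi).
\]
\end{lem}

\begin{proof}
We have $|w_1(c)|\le KN(c)$, $|w_i(c,c')|\le K\min(N(c),N(c'))$ and $|b|\le B$. By \eqref{eq:chi} and induction, $\|DH_i\|\le K$.

Say that a quantity attached to a neuron $c$ is $\mathcal O(p)$ if both it and its derivative in $\theta$ are at most $KN(c)^Kp$, uniformly in $x\in\X$. Then $\varphi'(H_i)$ and $\varphi''(H_i)$ are $\mathcal O(\chi^2)$. Since $N^K\chi^2\le K\chi$, averaging a term $\mathcal O(\chi^2)$ over layer $i$ produces a factor $K\pi_i$. Forward induction gives the first of the following bounds, and backward induction gives the other two:
\[
\partial_xH_i=\mathcal O\Big(\prod_{j<i}\pi_j\Big),\qquad \beta_i=\mathcal O\Big(\chi^2\prod_{j>i}\pi_j\Big),\qquad \partial_x\beta_i=\mathcal O\Big(\chi^2\prod_{j\ne i}\pi_j\Big).
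\]
The first claim now follows from \eqref{eq:grad}.

By \eqref{eq:taylor}, $|(\nabla S)_i(c,c')|\le KN(c')$ and $\|D\nabla S\|\le K$. Moreover $\nabla S$ has no $b$-block and $\nabla g$ has no $a$-block. Each term of $\langle\nabla g,\nabla S\rangle$ is therefore an average against some $\beta_i$, which gives the second claim.

Finally, the $w_i$-block of $\partial_x\nabla g$ at $(c,c')$, and its derivative in $\theta$, are bounded by
\[
K\chi(c)\chi(c')\prod_{j\ne i-1,i}\pi_j+K\chi(c')\prod_{j\ne i}\pi_j .
\]
The blocks for $w_1$ and $b$ have only the second term, with $i=1$ and $i=m$ respectively. Every term has one factor $\chi$ or $\pi_j$ from each hidden layer, and at least $m-2=L-3$ of these are averages. Integrating along a segment of the convex set $\X$ gives the third claim.
\end{proof}

\subsection{The second task has a finite total effect}

Fix $\gamma\in(0,1)$ and $K_1\ge\max(1,\eta/z_0)$. We call $\theta\in\mathcal T(\sigma)$ \emph{saturated} if it has a representation with
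\[
\pi\le K_1\sigma^{-\gamma},\qquad \min(\pi^{L-3},\bar\pi)\le K_1\sigma^{-2-L\alpha-\gamma}.
\]
A solution of \eqref{eq:tau} is saturated up to time $T$ if each $\theta(\tau)$ is a saturated element of $\mathcal T(\sigma)$, with $\sigma=\sigma_0e^\tau$. Saturation does not suppress the mean residual
\[
\bar r=\E\big[Y\ell'(Yg(X))\big],
\]
so we treat it separately.

\begin{prop}\label{prop:loop}
Let $\sigma_0$ be large. Consider solutions of \eqref{eq:tau} that are saturated up to time $T\le\infty$ and satisfy $|\bar r(0)|+\sigma_0^{-\gamma}\le\epsilon$.
\begin{enumerate}
\item[(a)] Each of them satisfies $\int_0^T(\|G\|+\varpi|\bar r|)\,d\tau+\sup|\bar r|\le K\epsilon$.
\item[(b)] Any two satisfy $\int_0^Te^{-\tau}\|\Delta G\|\,d\tau\le K|\Delta\bar r(0)|+K\epsilon\sup_\tau e^{-\tau}\|\Delta\theta\|$.
\item[(c)] If $T=\infty$, then $t\asymp\sigma^{2+L\alpha}$ and $R_1\asymp\sigma^{-L\alpha}$ for large $\tau$. Both $\sup_\X|g-g^*|$ and the oscillation of $\varphi(H_m)$ over $\X$ are $O(\sigma^{-\gamma})$.
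\end{enumerate}
Only the constants in (c) depend on $\eta$, $z_0$, $\sigma_0$ and $g^*$.
\end{prop}

\begin{proof}
Fix $x_0\in\X$ and let $v=\nabla g(x_0)$. Write
\begin{equation}\label{eq:split}
\nabla R_2=\bar rv+F,\qquad F=\E\big[Y\ell'(Yg(X))(\nabla g(X)-v)\big].
\end{equation}
With $G_2=G_1-\varpi F$, we have
\begin{gather*}
G=G_2-\varpi\bar rv,\qquad \bar r'=J_0-\varpi J_1\bar r,\\
J_0=\langle\nabla\bar r,\nabla S+G_2\rangle,\qquad J_1=\langle\nabla\bar r,v\rangle,\qquad \nabla\bar r=\E[\ell''(Yg(X))\nabla g(X)].
\end{gather*}
Lemmas \ref{lem:first} and \ref{lem:bwd}, together with \eqref{eq:R1}, give
\begin{equation}\label{eq:small}
\nm{G_2}+\nm{J_0}\le K\sigma^{-\gamma},\qquad \nm{v}+\nm{J_1}\le K.
\end{equation}
We also have $J_1\ge1/K$. Indeed $|g|\le B$, $\nabla g(X)=v+O(\sigma^{-\gamma})$, and $\|v\|_2^2\ge\E\varphi(H_m)^2\ge1-K\pi$. Hence
\begin{equation}\label{eq:rbar}
|\bar r|'\le K\sigma^{-\gamma}-\varpi|\bar r|/K.
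\end{equation}
Integration proves (a).

For (b), note that \eqref{eq:small} gives Lipschitz bounds of the same size between any two saturated elements of $\mathcal T(\sigma)$. If their distance is at least $1$, we use the bounds on the values. Otherwise, the segment between them consists of saturated elements of the tube with $B+1$ in place of $B$, and we use the bounds on the derivatives. Marking the second solution with a tilde, we get $|\Delta\varpi|\le K\tilde\varpi\|\Delta\theta\|$ in the same way. Put $\vartheta=\sigma^{-\gamma}+\tilde\varpi|\tilde{\bar r}|$, so that $\int\vartheta\le K\epsilon$ by (a). Then
\[
|\Delta\bar r|'\le K\vartheta\|\Delta\theta\|-\varpi|\Delta\bar r|/K,\qquad \|\Delta G\|\le K\vartheta\|\Delta\theta\|+K\varpi|\Delta\bar r|.
\]
Multiply both inequalities by $e^{-\tau}$, integrate, and substitute the first into the second.

For (c), Lemma \ref{lem:first} gives $dt/d\tau\asymp\sigma^{2+L\alpha}$, and \eqref{eq:R1} gives the rate of $R_1$. Since $\varpi\to\infty$ by \eqref{eq:R1}, inequality \eqref{eq:rbar} gives $|\bar r|=O(\sigma^{-\gamma})$. The $b$-block in Lemma \ref{lem:bwd} bounds the oscillation of $\varphi(H_m)$, hence that of $g$. The map $y\mapsto\E[Y\ell'(Yy)]$ vanishes at $g^*$ and has derivative $\ell''(y)>0$. Therefore
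\begin{equation}\label{eq:gstar}
\sup_\X|g-g^*|\le K(|\bar r|+\sigma^{-\gamma}),
\end{equation}
which completes the proof.
\end{proof}

\begin{cor}\label{cor:gap}
Fix the data and $\Gamma_0,B_0,\lambda>0$. Let $\bar u\in\mathcal U_{\Gamma_0}$ satisfy $|\bar u_i(c)|\ge\lambda$ at every neuron of positive mass, and at every neuron of at least one hidden layer. Suppose that $\|\theta(0)-\sigma_0U(\bar u)\|\le B_0$, and that $\epsilon=|\bar r(0)|+\sigma_0^{-1/2}$ is small enough in terms of the fixed quantities. Then:
\begin{enumerate}
\item[(a)] The solution is saturated for all time, and $\theta(\tau)=e^\tau\varsigma U(u)+O(1)$ with $\|u-\bar u\|\le K/\sigma_0\le\lambda/2$. Moreover $\sup_\tau\mathscr D(\theta(\tau))\to0$ uniformly as $\epsilon\to0$.
\item[(b)] If two such initial conditions have the same $\bar r$ and differ by an element of the range of $\Pi_+(\bar u)$, then $\|e^{-\tau}\Delta\theta(\tau)-\Delta\theta(0)\|\le\|\Delta\theta(0)\|/2$ for all $\tau$.
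\end{enumerate}
\end{cor}

\begin{proof}
As long as $\int\|G\|\le1$, Lemma \ref{lem:stab}(a) keeps the solution in a fixed tube with $\|u-\bar u\|\le\lambda/2$. Then $\pi,\bar\pi\le e^{-\sigma/K}$, so the solution is saturated with $\gamma=1/2$. Proposition \ref{prop:loop}(a) improves the bound to $\int\|G\|\le1/2$, so it holds forever. The claim on $\mathscr D$ follows from \eqref{eq:R1} and \eqref{eq:gstar}. For (b), insert Proposition \ref{prop:loop}(b) into Lemma \ref{lem:stab}(b).
\end{proof}

\section{Failure at All Large Widths: Proof of Theorem \ref{thm:width}}\label{sec:width}

Since $\alpha<1-5/L$, we can fix $\nu,\gamma\in(0,1/2)$ with
\begin{equation}\label{eq:exp}
(1-\nu)(L-3)\ge2+L\alpha+\gamma.
\end{equation}
We choose a large time $\tau_0$, then a small $\epsilon_*$, then a large $n_*$. In Steps 1 to 3, the constants $K$ do not depend on $\tau_0$. The symbol $o(1)$ denotes a quantity that, for fixed $\tau_0$, is made arbitrarily small by the choice of $\epsilon_*$ and $n_*$.

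Let $\mathcal E$ be the event that all empirical second moment matrices are within $\epsilon_*$ of the $\Sigma_i$. For $n\ge n_*$ it has probability at least $1-\delta/2$.

\paragraph{Step 1: Entering the tube.}
The flow $\theta'=\nabla S$ preserves the form of the weights in Assumption \ref{ass}. The matrices $M_i(\tau)$ solve an ODE that involves the neurons only through their second moment matrices, and it depends smoothly on these. For the population moments, Lemma \ref{lem:align} gives
\[
M_i(\tau)=\varsigma_*e^\tau\zeta_{i-1}\zeta_i^\top+O(1),\qquad \zeta_0=e_1,\quad\zeta_L=1,\quad \zeta_i^\top\Sigma_i\zeta_i=1\ \ (1\le i\le m).
\]
Put $\sigma_0=\varsigma_*e^{\tau_0}$. Let $\bar u_i$ be the function $\langle\zeta_i,\xi_i(\cdot)\rangle$, normalized in the empirical $L^2$ norm.

Near this linear trajectory and for $\tau\le\tau_0$, the weights are bounded and $s$ is bounded below. There Lemma \ref{lem:first} gives $\nm{G}\le K_{\tau_0}(z_0^2+\eta/z_0)=o(1)$. By Gronwall's inequality, the time-$\tau_0$ maps of \eqref{eq:tau} and of $\theta'=\nabla S$ differ by $o(1)$, and so do their derivatives. Hence on $\mathcal E$, at time $\tau_0$,
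\begin{equation}\label{eq:entry}
\|\theta-\sigma_0U(\bar u)\|\le B_0,\qquad \bar u\in\mathcal U_{\Gamma_0},\qquad \|b\|=o(1),\qquad |\bar r|\le|\E Y|+\|b\|=o(1),
\end{equation}
where $B_0$ and $\Gamma_0$ do not depend on $\tau_0$.

Now take two samples in $\mathcal E$ that differ only by adding $h\zeta_i/|\zeta_i|^2$ to one vector $\xi_i(c)$. The second moments change by $O(|h|/n)$. Let $E$ be the direction whose only non-zero blocks are
\begin{equation}\label{eq:E}
E_i=\bar u_{i-1}\otimes1_c,\qquad E_{i+1}=1_c\otimes\bar u_{i+1}.
\end{equation}
The same comparison, integrated along the segment between the two samples, gives at time $\tau_0$
\begin{equation}\label{eq:entry2}
\|\Delta\theta-h\sigma_0E\|\le K|h|,\qquad |\Delta\bar r|\le\|\Delta b\|+o(1)\|\Delta\theta\|\le K|h|.
\end{equation}
The only non-zero coordinates of $E$ are $p_i=q_i$ and $\rho_i=\rho_{i+1}=\bar u_i(c)/n$. Therefore $\|(I-\Pi_+(\bar u))E\|\le K/n$.

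\paragraph{Step 2: Few unsaturated neurons give one more unit of time.}
Restart the clock at $\tau_0$, and write $\sigma(\tau)=\sigma_0e^\tau$. We use the tube with $\Gamma=\Gamma_0+1$ and $B=K_0(B_0+1)$. Define
\[
\Phi_i(\tau,c)=\frac1n\sum_{c'}W_i(\tau;c',c)\,\bar u_{i-1}(c').
\]
Let $\mathcal A_{-1}=\mathcal E$. Let $\mathcal A_j$ be the subset of $\mathcal A_{j-1}$ on which
\begin{equation}\label{eq:Aj}
\frac1n\sum_c\exp\big(-\lambda_0|\Phi_i(j,c)|/2\big)\le\sigma(j)^{-(1-\nu)}\qquad\text{for all }i\le m.
\end{equation}
We claim that on $\mathcal A_j$ the solution is saturated up to time $j+1$, with $\int_0^{j+1}\|G\|\le1/2$. In particular $\mathcal A_{j+1}$ is well defined.

Indeed, as long as $\int\|G\|\le1$, Lemma \ref{lem:stab}(a) gives $\|\theta(\tau)-e^\tau\varsigma U(u)\|\le B$. It follows that $|\Phi_i(j',c)|\le2\sigma(\tau)|u_i(c)|+B$ whenever $j'\le\tau$. Using \eqref{eq:Aj} at $j'=\min(\lfloor\tau\rfloor,j)$, we get $\pi\le K\sigma(\tau)^{-(1-\nu)}$ for $\tau\le j+1$. By \eqref{eq:exp}, the solution is saturated with a fixed $K_1$. Proposition \ref{prop:loop}(a) and \eqref{eq:entry} then give $\int\|G\|\le K(\sigma_0^{-\gamma}+o(1))\le1/2$. The claim follows by continuity.

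\paragraph{Step 3: Anti-concentration.}
Consider two samples as in Step 1, both in $\mathcal A_{j-1}$, with $|h|\le h_0$. Up to time $j$, both satisfy \eqref{eq:adm} with the same $\bar u$ and with the bound $B_0+1+Kh_0\sigma_0$. Both are saturated, with the constants of Step 2. Lemma \ref{lem:stab}(b), Proposition \ref{prop:loop}(b) and \eqref{eq:entry2} yield
\[
\sup_{\tau\le j}\|e^{-\tau}\Delta\theta(\tau)-h\sigma_0E\|\le K\big(h_0+\sigma_0^{-\gamma}+o(1)\big)|h|\sigma_0\le|h|\sigma_0/2,
\]
for a small $h_0$ that does not depend on $\tau_0$. The function $\bar u_{i-1}$ is the same for both samples. Hence
\[
|\Delta\Phi_i(j,c)|\ge|h|\,\sigma(j)/2.
\]

Fix all the other vectors, and let $\xi_i(c)$ run along a line parallel to $\zeta_i$, parametrized by $h$. In each interval of length $h_0$, the set where $\mathcal A_{j-1}$ holds and $|\Phi_i(j,c)|\le y$ has diameter at most $4y/\sigma(j)$. The law of $\xi_i(c)$ has bounded density and bounded support, so Fubini's theorem gives
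\[
\mathbb P\big(\mathcal A_{j-1},\ |\Phi_i(j,c)|\le y\big)\le Ky/\sigma(j)\qquad\text{for all }y>0.
\]
The left side of \eqref{eq:Aj}, restricted to $\mathcal A_{j-1}$, thus has expectation at most $K/\sigma(j)$. By Markov's inequality,
\[
\sum_{j\ge0}\mathbb P(\mathcal A_{j-1}\setminus\mathcal A_j)\le K\sum_{j\ge0}\sigma(j)^{-\nu}\le K\sigma_0^{-\nu}\le\delta/2
\]
when $\tau_0$ is large.

\paragraph{Step 4: Concluding.}
With probability at least $1-\delta$, all the events $\mathcal A_j$ occur and the solution is saturated forever. Proposition \ref{prop:loop}(c) gives the stated bounds with $\gamma'=\gamma/(2+L\alpha)$, uniformly in $n$. In particular $|R_2-\mathsf H(Y)|\le Kt^{-\gamma'}$. For fixed $t$, the two risks converge in probability to their deterministic MF values, by (F2). These values must then obey the same bounds. \qed

\section{Failure under Bidirectional Diversity}\label{sec:div}

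\subsection{Proof of Theorem \ref{thm:div}}

Consider a network with finitely many neurons, all of positive mass. We call it \emph{trapped} if, from some time on, its trajectory is saturated and equals $e^\tau\varsigma U(u)+O(1)$, where $u$ has no zero entry. The constants may depend on the network. By Proposition \ref{prop:loop}(c), a trapped network has $\mathscr D\to0$.

Trapped networks exist. Take one neuron per layer, $W_i=\sigma_0$, $b=g^*$, and the other coordinates of $w_1$ equal to zero. Then $\bar r\to0$ as $\sigma_0\to\infty$, so Corollary \ref{cor:gap} applies for large $\sigma_0$.

\paragraph{Step 1: A massless neuron aligns.}
Add to layer $i$ of a trapped network a neuron $c_*$ of mass zero, with arbitrary initial weights. It does not affect the other neurons. The velocity of its outgoing weights is at most polynomial in $\sigma$, since $\varphi$ is bounded. The velocity of its incoming weights is at most a polynomial in $\sigma$ times the size of its outgoing weights. As $t\asymp\sigma^{2+L\alpha}$, its weights exist for all time and are $O(\sigma^K)$.

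We first show that the force $\varpi(\bar rv+F)$ from \eqref{eq:split} is integrable in $\tau$ on the weights of $c_*$. As in Lemma \ref{lem:bwd}, each term of $\partial_x\nabla g$ contains a derivative of $\varphi$ from every hidden layer. Since $m\ge2$, some hidden layer does not contain $c_*$, and there this derivative is $O(e^{-\sigma/K})$. The other factors are $O(\sigma^K)$, so $F=O(e^{-\sigma/K})$. If $i<m$, the same bound holds for $v$ on the weights of $c_*$, because of the factor $\beta_{i+1}$. If $i=m$, then $b(c_*)$ stays bounded since $\int\varpi|\bar r|<\infty$, and so $v$ is bounded. In both cases the force is integrable.

Next let $\mathsf w^-=W_i(\cdot,c_*)$ and $\mathsf w^+=W_{i+1}(c_*,\cdot)$. We use $|\varphi(h)|\le|h|$ and $|\varphi'|\le1$ in the formula for $\nabla f$. The first task's contribution to $(\mathsf w^\pm)'$ then has $L^2$ norm at most
\[
s^{2/L-1}\prod_{j\ne i,i+1}\|W_j\|_2\ \|\mathsf w^\mp\|_2=(1+O(e^{-\tau}))\|\mathsf w^\mp\|_2 .
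\]
By Gronwall's inequality, $\mathsf w^\pm=O(e^\tau)$. Hence Lemma \ref{lem:first} applies to the enlarged network, and its whole forcing $G$ is integrable. The formula for $\nabla S$ now gives
\[
(\mathsf w^-)'=\langle\mathsf w^+,u_{i+1}\rangle u_{i-1},\qquad (\mathsf w^+)'=\langle\mathsf w^-,u_{i-1}\rangle u_{i+1},
\]
up to bounded and integrable errors. This symmetric linear system has eigenvalues in $\{1,0,-1\}$. The eigenvalue $1$ is simple, with eigenvector $(u_{i-1},u_{i+1})$. So $e^{-\tau}(\mathsf w^-,\mathsf w^+)$ converges to a multiple of this vector. Applying Lemma \ref{lem:stab}(a) from a late time, the enlarged network satisfies
\[
\theta(\tau)=e^\tau\varsigma U(\tilde u)+O(1),
\]
where $\tilde u$ extends $u$ to $c_*$.

\paragraph{Step 2: A small perturbation makes it saturate.}
Suppose that $\tilde u_i(c_*)=0$. At a late time, add $hE$ to $\theta$, where $0<h\le1$ and $E$ is given by \eqref{eq:E} with $\bar u=\tilde u$ and $c=c_*$. Since $c_*$ is massless, $E$ lies in the range of $\Pi_+(\tilde u)$ and $\bar r$ is unchanged. By Corollary \ref{cor:gap}(b), the limit of $e^{-\tau}\theta$ changes. Only the weights of $c_*$ are affected, so the new value of $\tilde u_i(c_*)$ is non-zero.

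Now run the equation of $c_*$ backward to $t=0$. For small $h$, the resulting initial weights are as close as we wish to the original ones. We may therefore assume that $\tilde u$ has no zero entry.

\paragraph{Step 3: Giving it mass.}
Replace $P_i$ by $(1-\mu)P_i+\mu\delta_{c_*}$. Choose a late time at which the massless system satisfies the hypotheses of Corollary \ref{cor:gap} with strict inequalities and with $\epsilon$ as small as we wish. Up to that time, the trajectory depends continuously on $\mu$. For small $\mu>0$, the hypotheses still hold once $\tilde u$ is renormalized, so the new network is trapped. Moreover, as $\mu\to0$, its function $t\mapsto\mathscr D(\theta(t))$ converges to that of the old network uniformly on $[0,\infty)$.

\paragraph{Step 4: Diversity.}
Number the neurons of each layer in order of creation. A \emph{target} is a layer together with a pair of incoming and outgoing weight vectors that have finitely many non-zero entries, all rational. List the targets so that each one occurs infinitely often.

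At stage $j\ge1$, we use Steps 1 to 3 to add a neuron whose initial weights are within $1/j$ of the $j$-th target, restricted to the existing neurons. Let $\Lambda_j-1$ be the maximum size of its weights over $t\le j$ in the massless system. We choose its mass $\mu_j>0$ so small that:
\begin{enumerate}
\item[(i)] the network is trapped, and $\mathscr D(\theta(t))$ changes by at most $2^{-j}$ for all $t\ge0$;
\item[(ii)] every weight differs from its value in the massless system by at most $2^{-j}$ for $t\le j$;
\item[(iii)] $\mu_j\exp(\Lambda_j^2)\le2^{-j-1}$.
\end{enumerate}
In the limit, each layer is a countable probability space in which every neuron has positive mass. Each initial weight is set when the younger of its endpoints is created. So (iii) shows that the initial weights are sub-Gaussian.

For the neuron created at stage $j$, the weights shared with younger neurons contribute at most $\sum_{l>j}\mu_l\Lambda_l^2\le2^{-j}$ to its squared $L^2$ distance from its target. Every target is therefore a limit of neurons of positive mass. Targets are dense, so the initialization is bidirectionally diverse.

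\paragraph{Step 5: Passing to the limit.}
By (ii), each weight converges locally uniformly in $t$ as $j\to\infty$. Fix $T$. Put $\Lambda(c)=\Lambda_j$ if $c$ was created at a stage $j\ge T$, and let $\Lambda(c)$ be a large constant for the finitely many older neurons. For $t\le T$ and at all late stages, $|w_i(c,c')|\le\Lambda(c)\Lambda(c')$, and the weights $w_1(c)$, $a(c)$, $b(c)$ are at most $\Lambda(c)$.

Masses only decrease after creation. By (iii), every power of $\Lambda$ is summable against the masses at creation. The backward signals at $c$ are therefore at most $K\Lambda(c)$, and dominated convergence applies to the integral form of \eqref{eq:flow}. The limit solves the MF ODEs, and by (F1) it is the MF trajectory. The outputs converge pointwise, so (i) gives $\limsup_{t\to\infty}\mathscr D(\theta(t))\le2^{-j}$ for every $j$. \qed

\subsection{Proof of Theorem \ref{thm:scalar}}

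We repeat the construction with $\mathscr D=|R-\eta\ell_{\rm h}(0)|$, and without $b$ or $\bar r$. To the definition of a trapped network we add the condition
\begin{equation}\label{eq:half}
P_i(|u_i|>1/2)>1/2\qquad\text{for all }i\le m.
\end{equation}
It holds for the one-neuron network, and it survives small changes of $u$ and of the masses. Only Corollary \ref{cor:gap} and the bound on the second task's force in Step 1 need a new argument.

Take $\theta\in\mathcal T(\sigma)$, where $u$ satisfies \eqref{eq:half} and is bounded away from zero on the neurons of positive mass. Lemma \ref{lem:fwd} still holds for $i\le m$. On those neurons, $a/H_m=(1+o(1))\varsigma/A_m$ as $\sigma\to\infty$. Hence
\[
f=(1+o(1))\frac{\varsigma}{A_m}\,\E\frac{H_m^2}{1+H_m^2},\qquad A_m\le\varsigma .
\]
On $\X$ we have $A_m/\varsigma=\E|u_{m-1}|+o(1)\ge1/4+o(1)$, so $0\le f\le5$ there. On $\{|u_m|>1/2\}$ we have $H_m^2/(1+H_m^2)\ge\min(A_m^2,1)/6$. This gives $f\ge\min(\varsigma A_m,1)/13$, and so $20f(ze_1)\ge1$ for $K\sigma^{-L}\le z\le1$.

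The last bound shows that the first task's risk is $O(\sigma^{-L\alpha})$, and that \eqref{eq:decay} holds for the loss $\ell_{\rm h}(20\,\cdot)$. The proof of Lemma \ref{lem:first} applies unchanged. It uses only that the loss is non-increasing with negative slope at $0$, and that each activation is odd, has bounded third derivative and satisfies $|\varphi'|\le\varphi'(0)=1$.

On $\X$, the second loss is evaluated in its affine range. Since $\E Y=0$,
\[
R_2=\ell_{\rm h}(0)-\E\big[Y(f(X)-f(x_0))\big]/20 .
\]
There are $m-1\ge2$ tanh layers, and at least one contains no massless neuron. Every term of $\partial_xf$, $\partial_x\nabla f$ and $\partial_xD\nabla f$ contains a derivative of $\tanh$ from that layer, and its other factors are $O(\sigma^K)$. Hence $|R_2-\ell_{\rm h}(0)|+\nm{\nabla R_2}=O(e^{-\sigma/K})$. This remains true if the massless neuron has weights of size $\sigma^K$, as Step 1 requires.

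Altogether $\nm{G}\le K/\sigma$ in the tube. This bound replaces Proposition \ref{prop:loop}(a) and (b) in the proof of Corollary \ref{cor:gap}, and Steps 1 to 5 follow as before. Finally, the two tasks have disjoint supports, so the Bayes risk is zero. \qed

\section{Two-layer Networks: Proof of Proposition \ref{prop:two}}\label{sec:two}

We use the escape argument of Chizat and Bach \cite{CB}. Let $\psi_t(w)=-\E[Y\ell'(Yg_t(X))\varphi(wX)]$. By bounded convergence, $\psi_t$ and $\psi_t'$ converge uniformly to a smooth odd function $\psi$ and its derivative. Since $|\ell'|\le\ell$, each neuron $(w,a,b)$ satisfies
\[
|\dot a|\le R_1,\qquad \dot b=\eta\psi_t(w),\qquad |\dot w-\eta b\psi_t'(w)|\le|a|R_1 .
\]

Suppose that $\psi\not\equiv0$. Choose a regular value $\epsilon\in(0,\sup\psi)$ and a connected component $I$ of $\{\psi>\epsilon\}$. At the finite endpoints of $I$, the derivative $\psi'$ points strictly inward. Since $R_1\to0$, the open set $\{w\in I,\ b>|a|\}$ is forward invariant after some time $T$, and $\dot b\ge\eta\epsilon/2$ on it.

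The flow of a neuron up to time $T$ is a homeomorphism of $\R^3$, so this set has mass $\mu>0$ at time $T$. Then $dR/dt\le-\mu\eta^2\epsilon^2/4$ for all $t\ge T$, which contradicts $R\ge0$.

Hence $\psi\equiv0$. By universal approximation, the limit $g_\infty$ satisfies $\E[Y\ell'(Yg_\infty(X))\,|\,X]=0$. By convexity, it is Bayes optimal. \qed

\section{Further discussions}\label{sec:disc}

\subsection{Global convergence}

Conditional guarantees are known for two-layer networks \cite{CB,Woj,PPP}, for multilayer MF networks \cite{NP,PN,FLYZ}, and for the maximal update parametrization \cite{CYZG}. Our results contradict none of them, since in our examples the weights diverge. They show that the preservation of diversity at finite times, on which these guarantees rest, does not by itself control the long-time limit of a deep network. This is so even when the predictions on the unsolved task converge. Other guarantees concern different dynamics: the kernel scaling \cite{JGH,DLLWZ}, frozen lower layers \cite{CVB}, or added noise \cite{TGHSS}.

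\subsection{Other failures of wide networks}

Wide two-layer ReLU networks can fail because of the activation pattern at initialization \cite{HS} or because of early alignment from a small initialization \cite{BF}. Those results concern a non-smooth activation, which Theorem \ref{thm:NP} excludes. Suboptimal local minima exist for wide networks with smooth activations \cite{DLS}, but their existence says nothing about how often training reaches them. Theorem \ref{thm:width} gives a trap that is reached with high probability, uniformly in the width.

\subsection{Saturation and loss of plasticity}

That saturation makes gradients vanish is classical \cite{GB}. That learning one feature or task can hinder another is known as gradient starvation \cite{PKBCPL} or loss of plasticity \cite{Doh}. Joudaki et al.\ \cite{Jou} describe invariant manifolds of frozen and cloned units, and argue that low-rank feature learning drives networks toward them. In our setting $\tanh'$ never vanishes and the data distribution never changes. The issue is then one of rates, and we prove that the network saturates faster than the second task can undo it. Besides the alignment of linear networks \cite{ACH,DHL,JT}, our proof borrows the idea of asymptotic phase near an attracting invariant manifold \cite{Fen}, of which Lemma \ref{lem:stab} is a width-independent instance.

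\subsection{Limitations}

Our first task has inputs accumulating at the origin, and our network has no biases, as in \cite[Section 7]{NP}. We make no claim about finite training sets. Theorem \ref{thm:width} needs bounded factors, a first task with an unbounded density, and a second task of small weight. We do not know whether its condition $\alpha<1-5/L$ is sharp, or whether it extends to Gaussian weights under the maximal update parametrization. Theorem \ref{thm:div} has no restriction on $\alpha$ or $\eta$, but its initialization depends on the data.

\end{document}
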